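# Duality and the Cost of Comparison in Affine Programming over Ordered Division Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Farkas Lemma and the duality theory of affine (linear) programs hold over every ordered division ring. We ask how often an algorithm must consult the order of such a ring. Our model is a finite decision tree in which ring operations and equality tests are free and only order comparisons are counted. Over the reals this count is polynomial even for mixed 0–1 programs. Without commutativity, it is governed by duality.

**I.** Suppose a problem has a theorem of the alternative, valid over all ordered division rings, with $N$ certificates of at most $w$ inequalities each. Then it can be solved with $O(w(w+\log N))$ comparisons. Conversely, every short tree gives such a theorem.

**II.** An affine program with $m$ constraints and $n$ variables can be solved over every ordered division ring with $O((m+n)^2)$ comparisons. We do not bound the arithmetic in I or II.

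**III.** There is an ordered division ring $\mathbb D$, generated by two elements, over which mixed 0–1 programs with $n$ binary variables and $O(n)$ constraints require $2^n$ comparisons. Bimatrix games with $O(n)$ strategies require $\Omega(2^n)$. Hence, for Blum–Shub–Smale machines over $\mathbb D$ with Boolean guesses, $\mathrm P\ne\mathrm{NP}$ and $\mathrm{NP}\ne\mathrm{coNP}$ unconditionally.

## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $D$, $D^*$ | an ordered division ring, and its multiplicative group |
| $\mathbb D$ | the ring constructed in Chapter 4 |
| $0^{-1}$ | defined to be $0$ |
| $v^+$ | $\max(v,0)$ |
| $x$, $y$ | a primal column vector, a dual row vector |

Coefficients multiply primal variables on the left and dual variables on the right. We regard $\{\pm1\}^E$ as a vector space over $\mathbb F_2$.

# Chapter 1. Introduction: Duality and Comparisons

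## 1.1 The Goal

Chih [Chi13] asked which parts of primal-dual programming survive a change in the ring of scalars. For finite programs over an ordered division ring, the Farkas Lemma, strong duality and Tucker pivots all survive [Bar07, Chi13]. Over other ordered rings, such as the integers, duality gaps appear [Chi13, Chi15].

These results say that commutativity is irrelevant to the *existence* of optimal solutions. We study its effect on the cost of *finding* them.

- Can an affine program over a noncommutative ring be solved with few comparisons?
- Can some other theory of certificates replace duality once integer variables are present?

## 1.2 General Framework

**Definition 1.2.1.** A *term* is an expression built from variables, $0$ and $1$ by addition, subtraction, multiplication and inversion. An *input* assigns elements of a division ring to the variables. The value of a term does not depend on the order of the ring.

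**Remark 1.2.2.** The term $ff^{-1}$ is $1$ when $f\neq0$ and is $0$ otherwise. Thus any bounded procedure made of ring operations and equality tests, such as Gaussian elimination, computes terms. Also, $f\ge0$ is equivalent to $f+1-ff^{-1}>0$.

**Definition 1.2.3.** A *decision tree* is a finite binary tree. Each inner node carries a term $f$ and branches according to whether $f>0$. Each leaf carries an output, which is a label or a list of terms. The *depth* is the largest number of comparisons along a path.

**Definition 1.2.4.** A *certificate* is a finite list of terms, and its *width* is the length of the list. It is *valid* at an input if all its terms are positive. An *alternative* is a finite family of labelled certificates such that, at every input over every ordered division ring:

1. some certificate is valid;
2. all valid certificates have the same label.

This common label is the *answer* at that input.

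**Example 1.2.7.** For real $z_1,\dots,z_M$, one comparison gives the parity of the number of negative $z_i$, provided that none is zero. By a theorem of Rabin [Rab72], deciding whether all $z_i$ are positive takes $M$ comparisons. Over a field this bound is only as large as the input. In Chapter 4 we store exponentially many such numbers in the commutation relations of three ring elements.

## 1.3 Earlier Work

Counting branchings while ignoring arithmetic is Smale's topological complexity [Sma87]. Rabin's bound was developed further by Montaña, Pardo and Recio [MPR94].

Grigoriev [Gri00] showed that the signs of a family of real polynomials can be found with a number of branchings logarithmic in the number of possible sign vectors. Applied to minors, this gives $O((m+n)^3)$ branchings for real affine programs, and polynomially many for real mixed 0–1 programs. His count includes equality tests.

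The strongly polynomial algorithm for real linear programming, found by OpenAI in 2026 and accelerated in [LTF26], also relies on counting arguments for minors. Such arguments use commutativity.

For machines over a structure [BSS89], nondeterminism with Boolean guesses is called *digital* [Goo94]. Unconditional separations of P from NP are known for several structures with restricted arithmetic or with zero divisors [Mee92, Pru02, Ryb04]. We know of no earlier separation of the digital classes over a division ring. Over the ordered field of reals, Grigoriev's theorem shows that counting comparisons cannot give one.

We credit the individual techniques where they are used.

## 1.4 Summary of Results

**Theorem 1.4.1 (Duality gives short trees).** *Given an alternative with $N$ certificates of width at most $w$, there is a decision tree of depth at most*

$$2w^2+(2w+1)\lceil\log_2N\rceil$$

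*that computes its answer over every ordered division ring. Conversely, a tree of depth $d$ with labelled leaves gives an alternative with at most $2^d$ certificates of width at most $d$.*

Thus a problem posed over all ordered division rings has trees of polynomial depth exactly when it has alternatives with $w$ and $\log N$ polynomial.

**Theorem 1.4.2 (Affine programs).** *For each $m,n$ there is a decision tree of depth $O((m+n)^2)$ with the following property. Given $A\in D^{m\times n}$, $b$ and $c$ over any ordered division ring, it decides the feasibility of each of the programs*

$$\max\{cx: Ax\le b,\ x\ge0\},\qquad \min\{yb: yA\ge c,\ y\ge0\}.$$

*If both are feasible, it returns an optimal Tucker tableau.*

These trees may use very large terms, so neither theorem is a polynomial-time algorithm. The lower bounds that follow hold in spite of this free arithmetic.

**Theorem 1.4.3 (Lower bounds).** *There is a countable ordered division ring $\mathbb D$, generated by two elements, with the following properties. Terms may contain arbitrary constants from $\mathbb D$.*

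*(a) Consider mixed 0–1 programs over $\mathbb D$ with $n$ binary variables, $4n$ continuous variables and $16n+1$ inequalities. Suppose a finite family of certificates contains a valid member exactly at the infeasible programs. Then some member has width at least $2^n$. In particular, every decision tree for feasibility has depth at least $2^n$.*

*(b) Allow twice as many continuous variables and inequalities. Any probability distribution on finitely many trees that decides feasibility with error at most $1/3$ uses a tree of depth $\Omega(2^n)$.*

*(c) For each $n$ there is $k=O(n)$ such that every decision tree returning a Nash equilibrium of each $k\times k$ bimatrix game over $\mathbb D$ has depth $\Omega(2^n)$.*

Trying all binary vectors and applying Theorem 1.4.2 takes $O(2^nn^2)$ comparisons. So (a) shows that exhaustive search is optimal up to a polynomial factor.

Let $\mathrm P_{\mathbb D}$ and $\mathrm{DNP}_{\mathbb D}$ be deterministic and digitally nondeterministic polynomial time over $\mathbb D$. Machines have unit-cost ring operations, division and comparisons, and finitely many constants.

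**Corollary 1.4.4.** $\mathrm{DNP}_{\mathbb D}\ne\mathrm{coDNP}_{\mathbb D}$, *and therefore* $\mathrm P_{\mathbb D}\ne\mathrm{DNP}_{\mathbb D}$.

# Chapter 2. From Alternatives to Decision Trees

## 2.1 Introduction

We prove Theorem 1.4.1 in three steps. Near a given input, the possible signs lie in an affine space over $\mathbb F_2$. On such a space there is a short strategy. Finitely many of these strategies are then combined by a weighted vote.

## 2.2 Changing the Order

Let $D$ be an ordered division ring, and let

$$U=\{u\in D^*: 1/j\le|u|\le j\text{ for some positive integer }j\}.$$

This is a subgroup of $D^*$. The products of nonzero squares form a normal subgroup whose quotient has exponent $2$. Hence the set $H$ of elements $uc$, with $u\in U$ and $c$ a product of nonzero squares, is a normal subgroup, and $D^*/H$ is a vector space over $\mathbb F_2$.

The first lemma is one direction of the Baer–Krull correspondence; see [Cra82] for orders of skew fields.

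**Lemma 2.2.1.** *If $\chi:D^*\to\{\pm1\}$ is a homomorphism trivial on $H$, then $\chi\cdot\operatorname{sgn}$ is the sign function of an order of $D$.*

*Proof.* Let $P=\{b\in D^*:\chi(b)\operatorname{sgn}(b)=1\}$. This is a subgroup of $D^*$. Since $-1\in U$, it contains exactly one of $b,-b$ for each $b\neq0$.

Let $b,c\in P$ with $|b|\le|c|$. Put $r=c^{-1}b$, so that $r\in P$ and $|r|\le1$. If $r\in U$, then $r>0$. Otherwise $|r|<1/2$. In either case $1/2\le1+r\le2$, so $1+r\in P$. Thus $b+c=c(1+r)\in P$. □

**Lemma 2.2.2.** *Let $E$ be a finite set of terms. Let $z$ be an input over an ordered division ring $D$ that is generated by $z$, and let $E^*=\{e\in E:e(z)\ne0\}$. There are an affine subspace $\mathcal A\subseteq\{\pm1\}^{E^*}$ and a term $h$, which is a sum of squares, such that:*

1. *each vector of $\mathcal A$ is the sign vector of $E^*$ at $z$ for some order of $D$;*
2. *$h(z)<1/4$;*
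3. *if $z'$ is an input over any ordered division ring and $h(z')<1$, then the members of $E$ that are nonzero at $z'$ are exactly those of $E^*$, and their sign vector lies in $\mathcal A$.*

*Proof.* For $S\subseteq E^*$, let $e_S$ be the product of the members of $S$ in some fixed order. Call $S$ a *relation* if $e_S(z)\in H$. Define $\mathcal A$ by the equations

$$\prod_{e\in S}\sigma_e=\operatorname{sgn}e_S(z)\qquad\text{for every relation }S.$$

Let $\sigma\in\mathcal A$. The assignment $e\mapsto\sigma_e\operatorname{sgn}e(z)$ respects every linear dependence among the classes of the $e(z)$ in $D^*/H$. It therefore extends to a character of $D^*/H$, and Lemma 2.2.1 gives (1).

Every element of $D$ is the value of a term at $z$. So for each relation $S$ there is a term $c_S$, formally a product of squares, with $e_S(z)c_S(z)\in U$. An element of $U$ can be approximated by a nonzero rational with arbitrarily small relative error. Thus we may choose nonzero rationals $\rho_S$, with the sign of $e_S(z)$, such that (2) holds for

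$$h=\sum_{e\in E^*}(1-ee^{-1})^2+\sum_{e\in E\setminus E^*}(ee^{-1})^2+\sum_{S\text{ a relation}}\big(\rho_S^{-1}e_Sc_S-1\big)^2 .$$

Suppose $h(z')<1$. Each summand of the first two sums is $0$ or $1$, so all of them vanish. The third sum gives $\rho_S^{-1}e_S(z')c_S(z')>0$. Since $c_S(z')\ge0$, the element $e_S(z')$ has the sign of $\rho_S$. This proves (3). □

## 2.3 A Local Strategy

Fix an alternative with $N$ certificates of width at most $w$, and let $E$ be the set of all their terms. To *probe* a certificate is to test each of its terms. The following argument is the usual bound on decision trees by certificate complexity [BI87], in its form for parities [ZS10].

**Lemma 2.3.1.** *Let $\mathcal A$ and $h$ be as in Lemma 2.2.2. There is a deterministic strategy that probes $2w$ certificates in succession and then names one more. At every input $z'$ with $h(z')<1$, the label of this last certificate is the answer.*

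*Proof.* For a certificate $C$, let $W_C$ be the set of vectors of $\mathcal A$ for which $C$ is valid. It is empty or an affine subspace of codimension at most $w$. By Lemma 2.2.2(1), certificates with different labels have disjoint sets $W_C$.

Let $\mathcal B\subseteq\mathcal A$ consist of the vectors consistent with the probes so far. Call $C$ *alive* if $W_C\cap\mathcal B\neq\emptyset$. Its *deficit* is then the codimension of $W_C\cap\mathcal B$ in $\mathcal B$. By Lemma 2.2.2(3), a certificate valid at $z'$ is always alive.

In each round, if two alive certificates have different labels, probe both. We claim that every certificate $C$ that is still alive has a smaller deficit than before.

One of the probed certificates, say $C'$, has a label different from that of $C$. Let $V$, $V_C$, $V_{C'}$ be the direction spaces of $\mathcal B$, $W_C\cap\mathcal B$, $W_{C'}\cap\mathcal B$ before the round. The last two affine spaces are disjoint, so $V_C+V_{C'}\ne V$. The direction space $V'$ of the new $\mathcal B$ lies in $V_{C'}$. The new deficit of $C$ is therefore

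$$\dim(V'+V_C)-\dim V_C<\dim V-\dim V_C ,$$

as claimed.

After $w$ such rounds, every alive certificate is valid on all of $\mathcal B$. So after at most $w$ rounds all alive certificates have the same label, which is the answer. Make any remaining probes arbitrarily, and name an alive certificate. □

On histories inconsistent with $\mathcal A$, we let the strategy name an arbitrary certificate.

## 2.4 Combining the Strategies

*Proof of Theorem 1.4.1.* Apply Lemmas 2.2.2 and 2.3.1 to every input, taken in the division ring that it generates. This gives a set of terms $h$, each with a strategy, such that every input satisfies $h<1/4$ for one of them.

Ordered division rings with $0^{-1}=0$ form a first-order class. By the compactness theorem, finitely many of the terms, say $h_1,\dots,h_r$, already have this property.

Put $v=(2w+1)\lceil\log_2N\rceil$. Choose an integer $\kappa$ with $(8/5)^\kappa>2^vr$, and give strategy $j$ the weight

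$$\omega_j=(1+h_j)^{-\kappa}>0 .$$

At every input, some weight is at least $(4/5)^\kappa$. The indices with $h_j\ge1$ have total weight at most $r2^{-\kappa}$.

The tree maintains a set $J$ of strategies, initially $\{1,\dots,r\}$. Given the probes made so far, each strategy in $J$ names a next certificate. Write the index of that certificate in binary. For each of its $\lceil\log_2N\rceil$ digits in turn, split $J$ into $J_0$ and $J_1$ according to the digit, and test

$$\sum_{j\in J_1}\omega_j-\sum_{j\in J_0}\omega_j>0 .$$

Keep $J_1$ if this holds, and $J_0$ otherwise. After the last digit, all remaining strategies name the same certificate, and the tree probes it. After $2w$ probes, the tree selects the last certificate in the same way and outputs its label.

There are $v$ votes and at most $2w^2$ other comparisons. Each vote keeps at least half of the weight, so the final set $J$ has weight at least

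$$2^{-v}(4/5)^\kappa>r2^{-\kappa}.$$

It therefore contains an index $j$ with $h_j<1$. The tree has followed strategy $j$ throughout, so its output is correct by Lemma 2.3.1.

For the converse, take one certificate for each leaf, listing the conditions on the path to it. By Remark 1.2.2, a condition $f\le0$ is the positivity of a term. □

## 2.5 Conclusion

The tree never learns which strategy it is following, and this is why $r$ does not enter the depth. No count of sign vectors is needed.

# Chapter 3. Affine Programs

## 3.1 Introduction

We now write the classical duality theory as an alternative. We use the Farkas Lemma in the following form [Bar07; Chi13, Lemma 5.2.1]. A finite system $Ax\le b$ over an ordered division ring has no solution if and only if some row vector $y\ge0$ satisfies $yA=0$ and $yb=-1$.

## 3.2 Feasibility

**Proposition 3.2.1.** *Feasibility of a system $Ax\le b$ of $k$ inequalities is the answer of an alternative with $2^{k+1}$ certificates of width $k$.*

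*Proof.* For $I\subseteq\{1,\dots,k\}$, let Gaussian elimination produce:

- a solution $x^I$ of $A_Ix=b_I$;
- a solution $y^I$, supported in $I$, of $yA=0$, $yb=-1$.

It returns zero when there is no solution. The certificate "feasible by $I$" states $Ax^I\le b$. The certificate "infeasible by $I$" states $y^I\ge0$, with all its terms replaced by $0$ unless $y^Ib=-1$. Certificates of opposite kinds cannot both be valid.

Suppose the system is feasible. Choose a solution $x$ whose set $I$ of tight rows is maximal. If $x^I$ were infeasible, the segment from $x$ to $x^I$ would contain a solution with an additional tight row. Thus $x^I$ is feasible.

Suppose the system is infeasible. Choose a Farkas vector $y$ with minimal support $I$. If $y^I\ne y$, then adding a suitable left multiple of $y^I-y$ to $y$ gives a Farkas vector of smaller support. Thus $y^I=y\ge0$. □

## 3.3 The Optimal Tableau

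*Proof of Theorem 1.4.2.* Put $k=m+n$. The primal constraints are a system of $k$ inequalities. The dual constraints are such a system over the opposite ring. Proposition 3.2.1 and Theorem 1.4.1 decide both feasibility questions with $O(k^2)$ comparisons.

To find an optimal tableau, we make it unique by lexicographic perturbation. Work in $D((\epsilon))$, with $\epsilon$ central, ordered by the lowest nonzero coefficient. Replace $b$ and $c$ by

$$b(\epsilon)=b+(\epsilon,\dots,\epsilon^m)^\top,\qquad c(\epsilon)=c-(\epsilon,\dots,\epsilon^n).$$

Let $z$ consist of $x$ and the slack variables. Each basis $B$ of the matrix $(A\ \ I)$ gives a Tucker tableau with basic values $\bar b_i$ for $i\in B$ and reduced costs $\bar c_j$ for $j\notin B$. On the solutions of the equations,

$$c(\epsilon)x=\bar d+\sum_{j\notin B}\bar c_jz_j. \tag{3.1}$$

Each $\bar b_i$ is a nonzero row over $D$ multiplied by $b(\epsilon)$. Each $\bar c_j$ is $c(\epsilon)$ multiplied by the $x$-part of a nonzero kernel vector of $(A\ \ I)$, and that part is nonzero. So all $k$ of these quantities are nonzero polynomials in $\epsilon$. Their lowest nonzero coefficients are terms in $A,b,c$.

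Call $B$ *strict* if all $\bar b_i>0$ and all $\bar c_j<0$. This is a certificate of width $k$. Setting $\epsilon=0$ shows that a strict basis gives an optimal tableau of the original program, so both programs are then feasible.

Conversely, suppose both original programs are feasible. Then so are the perturbed programs. Start the simplex method at a feasible basis of the perturbed primal. It cannot cycle, because no basic value is zero. It cannot end in unboundedness, by weak duality. It therefore ends at a strict basis.

There is at most one strict basis. Indeed, if $B$ and $B'$ are strict, then the basic solution of $B'$ is optimal, and by (3.1) it vanishes outside $B$. It is positive on $B'$, so $B'=B$.

Label the certificate "$B$ is strict" by $B$. Label the infeasibility certificates of the two programs by "none". This is an alternative with at most $3\cdot2^k$ certificates of width $k$, and Theorem 1.4.1 applies. □

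## 3.4 Conclusion

Any lower bound that separates noncommutative from real affine programming by more than a polynomial must account for arithmetic. For integer variables, comparisons alone will give such a separation.

# Chapter 4. An Ordered Division Ring Containing a Table

## 4.1 Introduction

Hilbert's ordered division ring rests on the single relation $yx=2xy$ [Chi13, Example 2.3.11]. We impose one such relation between an element and each of its translates. The underlying group is of the centre-by-metabelian type introduced by P. Hall [Hal54]. The sequence of constants plays the role of the oracle in [BGS75], although an algorithm has only ring operations with which to read it.

## 4.2 The Construction

Let $\Lambda$ be a commutative domain. Let $I$ be a linearly ordered set with an order automorphism, written $i\mapsto i+1$. Let $\rho_{ij}$ be units of $\Lambda$ with

$$\rho_{ii}=\rho_{ij}\rho_{ji}=1,\qquad \rho_{i+1,j+1}=\rho_{ij}.$$

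Consider the $\Lambda$-algebra with invertible generators $g_i$ ($i\in I$) and $t$, and relations

$$g_ig_j=\rho_{ij}\,g_jg_i,\qquad tg_it^{-1}=g_{i+1}. \tag{4.1}$$

The $g_i$ generate a directed union of iterated skew Laurent extensions of $\Lambda$. The shift is an automorphism of this union, and $t$ gives one more skew Laurent extension. These operations preserve Ore domains [Coh95], so the algebra is an Ore domain.

It has a $\Lambda$-basis of *monomials* $\big(\prod_ig_i^{\alpha_i}\big)t^e$, with the factors in increasing order of $i$. Order the monomials first by $e$, and then by $\alpha_i$ at the largest index where the exponents differ. A product of two monomials is a monomial times a product of the $\rho_{ij}$. Since the shift preserves the order of $I$, multiplication on either side preserves the order of monomials.

For $a\ne0$, write $\ell(a)\in\Lambda$ for the coefficient of its largest monomial.

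**Definition 4.2.1.** Let $q_1,q_2,\dots$ be a sequence of positive rationals in which every finite word of positive rationals occurs. Put $q_0=1$ and $q_{-j}=q_j^{-1}$. Let $R$ be the algebra (4.1) with

$$\Lambda=\mathbb Q,\qquad I=\mathbb Z,\qquad \rho_{ij}=q_{j-i}.$$

Declare $a\in R$ positive when $\ell(a)>0$. Let $\mathbb D$ be the division ring of fractions of $R$.

Since all $q_j$ are positive, $R$ is an ordered ring. Its order extends to $\mathbb D$ by $\operatorname{sgn}(ab^{-1})=\operatorname{sgn}(a)\operatorname{sgn}(b)$ [Fuc63, Chapter VI]. The ring $\mathbb D$ is generated by $g=g_0$ and $t$.

For $\eta=g_\mu$ and an integer $a$, we have

$$\eta_a:=t^a\eta t^{-a}=g_{\mu+a},\qquad g\,\eta_a=q_{\mu+a}\,\eta_a\,g. \tag{4.2}$$

Thus the single element $\eta$ gives access to the table $q_\mu,q_{\mu+1},\dots$.

## 4.3 Every Comparison Is a Parity

A *signed parity* on $\{\pm1\}^M$ is a function $s\mapsto\pm\prod_{j\in S}s_j$. We index the coordinates by $0\le j<M$.

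**Theorem 4.3.1.** *Let $F$ be a finite set of terms in one variable $\eta$ with constants from $\mathbb D$, and let $M\ge1$. There are integers $\mu(s)$, for $s\in\{\pm1\}^M$, such that:*

1. *$q_{\mu(s)+j}-1$ has sign $s_j$ for $0\le j<M$;*
2. *for each $f\in F$, the function $s\mapsto\operatorname{sgn}f(g_{\mu(s)})$ is identically zero or is a signed parity.*

*Proof.* Every constant is a term in $g$ and $t$, so we regard $F$ as a set of terms in $g,t,\eta$.

*A generic ring.* Let $\tilde R$ be the algebra (4.1) over $\Lambda=\mathbb Q[p_j^{\pm1}:j\in\mathbb Z]$ whose index set is two copies of $\mathbb Z$, the second placed above the first. Call the generators $g_i$ and $\eta_i$, with relations

$$g_ig_j=q_{j-i}g_jg_i,\qquad \eta_i\eta_j=q_{j-i}\eta_j\eta_i,\qquad g_i\eta_j=p_{j-i}\eta_jg_i .$$

For each $\mu$ there is a homomorphism $\pi_\mu:\tilde R\to R$ that fixes $t$ and the $g_i$, and sends

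$$\eta_i\mapsto g_{\mu+i},\qquad p_j\mapsto q_{\mu+j}.$$

*Terms as fractions.* We claim that for each term $f$ there are $a,b\in\tilde R$ and a finite set $Z\subseteq\tilde R\setminus\{0\}$, containing $b$ and also $a$ if $a\ne0$, such that

$$f(g_\mu)=\pi_\mu(a)\pi_\mu(b)^{-1} \tag{4.3}$$

whenever $\pi_\mu$ is nonzero on every member of $Z$.

This is clear for $0,1,g,t,\eta$. Given pairs $(a,b)$ and $(a',b')$, use the Ore condition as follows.

- For a sum or difference, choose $bu=b'u'\ne0$ and take $(au\pm a'u',\,bu)$.
- For a product, choose $a'u=bv$ with $u\ne0$ and take $(av,\,b'u)$.
- For an inverse, take $(b,a)$ if $a\ne0$, and $(0,1)$ if $a=0$.

In each case, take the union of the previous sets $Z$ and add the nonzero members of the new pair. This proves the claim. Let $Z$ now serve for all $f\in F$.

*Leading coefficients.* Choose $L\ge M$ so that every index of a $g_i$, $\eta_i$ or $p_j$ occurring in $Z$ lies in $[-L,L]$. If $\mu>2L$, then $\pi_\mu$ takes the monomials occurring in $Z$ to monomials of $R$, and strictly preserves their order. Hence, for $a\in Z$,

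$$\operatorname{sgn}\pi_\mu(a)=\operatorname{sgn}\,\ell(a)\big|_{p_j=q_{\mu+j}} \tag{4.4}$$

provided that the right side is nonzero.

*Choosing the table.* Multiply each $\ell(a)$, for $a\in Z$, by a monomial in the $p_j$ to clear denominators. This does not affect signs at positive arguments. Write the results as nonzero polynomials in the variables $z_j=p_j-1$, for $|j|\le L$. Let $d\ge2$ exceed all their degrees, and substitute

$$z_j=s_j\,\theta^{\,d^{\,j+L}},$$

where $s_j=1$ for $j\notin[0,M)$.

Distinct monomials in the $z_j$ receive distinct powers of $\theta$. For a sufficiently small rational $\theta\in(0,1)$, each polynomial therefore has, for every $s$, the sign of its term with the least power of $\theta$. This sign is a signed parity of $s$.

Every finite word occurs arbitrarily late in the sequence $(q_j)$, since it occurs after any prescribed prefix. So we may choose $\mu(s)>2L$ with $q_{\mu(s)+j}=1+z_j$ for all $|j|\le L$. This gives (1). Equations (4.3) and (4.4) give (2). □

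## 4.4 Conclusion

On the inputs $g_{\mu(s)}$, any finite decision tree over $\mathbb D$ becomes a tree of the same depth that asks only for parities of $s$. Here $M$ is arbitrary, although the input is a single ring element.

# Chapter 5. Mixed 0–1 Programs and Games

## 5.1 Introduction

We prove Theorem 1.4.3 and Corollary 1.4.4. The common step is that $n$ switches suffice to read any one of $2^n$ entries of the table.

## 5.2 Mixed 0–1 Programs

Let $a_0,\dots,a_{n-1}$ be binary variables. Put $a=\sum_i2^ia_i$ and $K=t^{2^n}$.

A *chain of sign* $\delta=\pm1$ starts from an affine form $v_0$. It introduces continuous variables $v_1,\dots,v_n$, subject to the following $4n$ inequalities, where $0\le i<n$:

$$|v_{i+1}-v_i|\le Ka_i,\qquad |v_{i+1}-t^{\delta2^i}v_i|\le K(1-a_i).$$

These force $v_{i+1}=t^{\delta2^ia_i}v_i$, and hence $v_n=t^{\delta a}v_0$. The forced values satisfy all the inequalities provided that every $v_i$ and every $t^{\delta2^i}v_i$ lies in $[0,K]$.

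The program $\mathscr P_n(\eta)$ has four chains:

| Sign | Start | End |
|---|---|---|
| $-1$ | $1$ | $e_1$ |
| $+1$ | $\eta e_1$ | $e_2$ |
| $-1$ | $g$ | $f_1$ |
| $+1$ | $\eta f_1$ | $f_2$ |

It has one further inequality, $ge_2\le f_2$. In all, there are $4n$ continuous variables and $16n+1$ inequalities.

**Lemma 5.2.1.** *The program $\mathscr P_n(g_\mu)$ is feasible if and only if $q_{\mu+a}\le1$ for some $0\le a<2^n$.*

*Proof.* Fix the binary variables. Each forced value is a positive rational multiple of a monomial whose exponent of $t$ is at most $0$. After multiplication by $t^{\delta2^i}$, that exponent is still less than $2^n$. So all these values lie in $[0,K]$, and the chains are satisfied.

They give $e_2=\eta_a$ and $f_2=\eta_ag>0$. By (4.2), the last inequality reads $q_{\mu+a}f_2\le f_2$. □

*Proof of Theorem 1.4.3(a).* Substitute the data of $\mathscr P_n(\eta)$ into all the certificates, and apply Theorem 4.3.1 with $M=2^n$. By Lemma 5.2.1, the program $\mathscr P_n(g_{\mu(s)})$ is infeasible exactly when $s=(1,\dots,1)$.

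Take a certificate valid at this $s$. Its validity is a system of linear equations over $\mathbb F_2$, one for each term. If its width is less than $M$, the system has another solution. The certificate is then valid at a feasible program, a contradiction.

For a decision tree, use the certificates given by the paths to leaves labelled "infeasible". □

*Proof of Theorem 1.4.3(b).* Combine $\mathscr P_n(\eta)$ and $\mathscr P_n(t^{2^n}\eta t^{-2^n})$, sharing the binary variables. Apply Theorem 4.3.1, with $M=2^{n+1}$, to all the trees at once. The combined program is feasible exactly when $s_a=s_{a+2^n}=-1$ for some $a<2^n$.

Give the first half of $s$ to one party and the second half to another. They can evaluate a signed parity by exchanging two bits. Trees of depth at most $d$ therefore give a public-coin protocol of cost $2d$ for set disjointness on $2^n$ elements. Every such protocol with error at most $1/3$ has cost $\Omega(2^n)$ [KS92]. □

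*Proof of Corollary 1.4.4.* Mixed 0–1 feasibility lies in $\mathrm{DNP}_{\mathbb D}$. Guess the binary variables and the set $I$ of Proposition 3.2.1, compute $x^I$, and check the inequalities.

Suppose that infeasibility also lay in $\mathrm{DNP}_{\mathbb D}$. For each input format, the finitely many guesses and accepting paths would give a finite family of certificates of polynomial width. This contradicts part (a). Finally, $\mathrm P_{\mathbb D}$ is closed under complement, so it differs from $\mathrm{DNP}_{\mathbb D}$. □

## 5.3 Bimatrix Games

An *equilibrium* of a game $(A,B)$ consists of a row vector $\xi$ and a column vector $\zeta$. Each has nonnegative entries summing to $1$, and

$$\xi_i>0\ \Rightarrow\ (A\zeta)_i\text{ is maximal},\qquad \zeta_j>0\ \Rightarrow\ (\xi B)_j\text{ is maximal}.$$

We reduce from Sperner's Lemma. The sampling and the block game are adapted from [DGP09, CDT09, Meh18], and the use of $B=I$ is from [MT10].

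Let $\nu=2^n-1$. Triangulate the points $(i,j)$ with $i,j\ge0$ and $i+j\le\nu$ by edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. A *Sperner colouring* uses the colours $0,1,2$ and avoids

- colour $1$ on $i=0$,
- colour $2$ on $j=0$,
- colour $0$ on $i+j=\nu$.

Every deterministic algorithm that finds a trichromatic triangle by asking for colours makes $\Omega(\nu)$ queries in the worst case [CS98; see also FISV09].

Extend each colouring to the square $\{0,\dots,\nu\}^2$ by giving the new points colour $1$. This creates no new trichromatic triangle.

Put $Q=4^n$ and $M=6Q$. The point $(i,j)$ has address $a=i+2^nj$ and owns the six signs $s_{a+lQ}$, for $0\le l<6$. Let $\beta_1$ be $1$ if the majority of its first three signs is positive, and $0$ otherwise. Define $\beta_2$ in the same way from its last three signs. The pairs $(0,0),(1,0),(0,1)$ encode the colours $0,1,2$. Call $s$ *legal* if it encodes an extended Sperner colouring.

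The next lemma is the stifling argument of [CMSS23].

**Lemma 5.3.1.** *Suppose a tree of signed parity queries, given any legal $s$, names a $2\times2$ block containing a trichromatic triangle. Then its depth is $\Omega(\nu)$.*

*Proof.* We simulate the tree with at most one colour query for each parity query. We maintain a set of *examined* points. Their signs are expressed as affine functions, over $\mathbb F_2$, of the signs of the unexamined points. For every assignment of the latter, the examined points have their true colours and the current node is reached.

Substitute these expressions into the next parity. If the result is constant, follow the corresponding branch.

Otherwise, choose a sign $s_j$ on which it depends, and ask for the colour of the point that owns $s_j$. Fix the other five signs of that point so that they encode this colour regardless of $s_j$. Follow either branch, and solve the resulting equation for $s_j$. Substituting this solution into the earlier expressions restores the invariant.

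At a leaf, assign the unexamined signs so as to encode the true colouring. This gives a legal $s$ that reaches the leaf, so the named block is correct. Four more colour queries find the triangle. □

A *network* is a sequence of *gates* $u=L^+$, where each $L$ is an affine form in the inputs and the earlier gates. Two gates compute

$$\operatorname{cl}(v)=v^+-(v-1)^+\in[0,1].$$

**Lemma 5.3.2.** *There is a network with $O(n)$ gates, whose coefficients are terms in $\eta$, with input $p\in[0,\nu]^2$ and affine outputs $\Delta_1,\Delta_2$, having the following property. Let $s$ be legal, and let $\eta=g_\mu$, where $q_{\mu+j}-1$ has sign $s_j$ for $0\le j<M$. Suppose that, for $i=1,2$,*

$$\Delta_i>0\Rightarrow p_i=\nu,\qquad \Delta_i<0\Rightarrow p_i=0. \tag{5.1}$$

*Then the $2\times2$ block with least corner $(\lfloor p_1\rfloor,\lfloor p_2\rfloor)$ contains a trichromatic triangle.*

*Proof.* Consider the nine samples

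$$\Big(p_1+\frac l{10},\ p_2+1-\frac l{10}\Big),\qquad 1\le l\le9.$$

For a coordinate $r$ of a sample, and $h=n-1,\dots,0$, compute

$$b_h=\operatorname{cl}\big(10(r-2^h)+1\big)$$

and replace $r$ by $r-2^hb_h$. This gives the binary digits of the integer part whenever the fractional part is at most $9/10$. That condition fails for at most one sample in each coordinate. Call a sample *good* if it holds in both coordinates. At least seven samples are good.

Next we read the table. Put $K=t^Q$. For $b\in\{0,1\}$ and $v_0,v_1\in[0,K]$,

$$(v_0-Kb)^++(v_1-K(1-b))^+=v_b .$$

Use this formula in place of each step of the four chains of Section 5.2, now with $2n$ digits. For a good sample with address $a$, we obtain $\eta_a$ and $\eta_ag$ with $O(n)$ gates. By (4.2),

$$\operatorname{cl}\big(t(g\eta_a-\eta_ag)\big)=\operatorname{cl}\big((q_{\mu+a}-1)\,t\eta_ag\big).$$

The monomial on the right exceeds every rational. So this value is $1$ if $s_a=1$, and $0$ if $s_a=-1$. Replacing $\eta$ by $t^{lQ}\eta t^{-lQ}$ reads the other five signs. The majority of three bits is $\operatorname{cl}(b+b'+b''-1)$.

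We have thus computed numbers $\beta_1^l,\beta_2^l\in[0,1]$ for each sample $l$. For a good sample, they encode the colour at its integer part. Put

$$\Delta_i=3-\sum_{l=1}^9\beta_i^l .$$

We show that (5.1) forces all three colours to occur among the good samples.

- Suppose colour $1$ is missing. Then $\Delta_1\ge1$, so $p_1=\nu$, and colour $0$ is missing too. All good samples have colour $2$. Hence $\Delta_2<0$ and $p_2=0$, where colour $2$ is forbidden. This is a contradiction.
- The case of a missing colour $2$ is symmetric.
- Suppose colour $0$ is missing. Then $\Delta_1+\Delta_2\le-1$, so $p_i=0$ for some $i$. Colour $i$ is then missing, which we have excluded.

As $l$ increases, the first integer part rises at most once and the second falls at most once. So three distinct integer parts form a triangle of the triangulation, lying in the stated block. □

**Lemma 5.3.3.** *There is a square game with $O(n)$ strategies, whose entries are terms in $\eta$, with the following property. From any equilibrium we obtain terms $u_1,u_2\geq0$ such that $p_i=\min(u_i,\nu)$ satisfies (5.1).*

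*Proof.* Introduce variables $u_1,\dots,u_r$ and affine forms $L_1,\dots,L_r$ as follows.

- Put $L_3=\nu-u_1$ and $L_4=\nu-u_2$, and write $p_i=\nu-u_{i+2}$.
- Let $u_5,\dots,u_r$ be the gates of Lemma 5.3.2, with their forms $L_5,\dots,L_r$.
- Put $L_i=p_i+\Delta_i$ for $i=1,2$.

If $u_i=L_i^+$ for all $i$, then

$$p_i=\min(u_i,\nu)=\min\big((p_i+\Delta_i)^+,\nu\big),$$

which implies (5.1).

Let $\Gamma=\nu+1+\sum(1+c^2)$, summed over all coefficients $c$ of the $L_i$, including constant terms. Put $\Theta=\Gamma^r$.

The strategies are $(i,0)$ and $(i,1)$ for $1\le i\le r$. For a mixed strategy $\zeta$, put

$$m_i=\zeta_{i0}+\zeta_{i1},\qquad u_i=2r\Theta\,\zeta_{i1},\qquad \lambda_i=L_i(u)-u_i .$$

Using $\sum\zeta=1$, write each $\lambda_i$ as a linear form in $\zeta$. Let $\varepsilon=\big(4r\sum(1+c^2)\big)^{-1}$, now summed over the coefficients of these forms. Then $|\varepsilon\lambda_i|\le1/(4r)$. Define the game by $B=I$ and

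$$(A\zeta)_{i0}=-m_i,\qquad (A\zeta)_{i1}=-m_i+\varepsilon\lambda_i .$$

At an equilibrium, $\zeta_j>0$ makes $\xi_j$ maximal, hence positive, and so $(A\zeta)_j$ is maximal. Some $m_i$ is at least $1/r$. The maximal entry of $A\zeta$ is therefore at most $-3/(4r)$, and it follows that every $m_i\ge3/(4r)$.

If $\lambda_i<0$, then $u_i=0$ and $L_i<0$. If $\lambda_i>0$, then $\zeta_{i0}=0$, so $L_i>u_i=2r\Theta m_i>\Theta$. If $\lambda_i=0$, then $u_i=L_i$. Hence

$$L_i\le\Theta\ \Rightarrow\ u_i=L_i^+ .$$

Take the indices in the order $3,4,\dots,r,1,2$. We have $L_3,L_4\le\nu$. Each later form involves only earlier variables, so it is at most $\Gamma$ times the larger of $1$ and their maximum. By induction, $L_i\le\Theta$ and $u_i=L_i^+$ for every $i$. □

*Proof of Theorem 1.4.3(c).* Suppose a tree of depth $d$ returns an equilibrium of every game of the size in Lemma 5.3.3. Run it on that game. Then find $\lfloor p_1\rfloor$ and $\lfloor p_2\rfloor$ with $2n$ further comparisons of $u_1,u_2$ against integers.

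Apply Theorem 4.3.1, with $M=6Q$, to all the terms of the extended tree. By Lemma 5.3.2, the resulting parity tree names a correct block for every legal $s$. Lemma 5.3.1 gives $d+2n=\Omega(2^n)$. □

## 5.4 Conclusion

Over $\mathbb D$, feasibility of a mixed 0–1 program has short certificates and infeasibility does not. Equilibria have short certificates, but different certificates give different answers. Each problem thus fails one of the conditions of Definition 1.2.4, and each requires exponentially many comparisons.

# Chapter 6. Future Direction

We have not determined whether affine programs over all ordered division rings can be solved with polynomially many *arithmetic* operations. Theorem 1.4.2 shows that a negative answer cannot come from counting comparisons.

Our lower bounds concern one ring. It remains open whether they hold over Hilbert's original ring, or over every noncommutative ordered division ring. Our certificates consist of terms in the data, and we make no claim about certificates that may also guess ring elements.

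Finally, feasibility of $k$ inequalities takes at least $k$ comparisons by Rabin's theorem, and $O(k^2)$ by Chapter 3. The exact order of growth is unknown to us.
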